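# On the Computational Complexity of Optimal Bayesian Feature Selection in the Presence of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayesian feature selection (OBFS) ranks candidate biomarkers by summing over all partitions of the features into correlated blocks. In practice this sum is replaced by heuristics. We determine, up to a constant factor, the sample size at which Gaussian OBFS becomes intractable. Consider $p$ normalized features, $n$ sample points, and blocks of at most $K\ge3$ features. If $n\le \log p/(K\log\log p)$, the posterior admits a fully polynomial randomized approximation scheme for every dataset and every exchangeable prior. If $n\ge C\log p/\log\log p$ and $\mathrm{NP}\ne\mathrm{RP}$, no efficient algorithm can even tell whether the posterior regards nearly all features as markers or nearly none. The algorithm follows from a general theorem that also approximates weighted counts of perfect matchings in complete hypergraphs.

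## 1 Introduction

A biomarker study typically measures a very large number of genes on few subjects. Filter methods score the genes one at a time. They are fast, but miss markers that reveal themselves only through their interactions with other genes.

*Optimal Bayesian feature selection* (OBFS) accounts for such interactions by grouping features into independent blocks. "Good" blocks have different distributions in the two classes, and "bad" blocks do not. The posterior probability that a feature lies in a good block determines the optimal selection. Foroughi pour and Dalton (2020) proved that Gaussian OBFS is strongly consistent and identified the features it selects in the limit.

The obstacle is computation. With independent features, OBFS reduces to a filter (Foroughi pour and Dalton, 2019). With correlations, Foroughi pour and Dalton (2020) report that exact evaluation is limited to about ten features, so heuristics such as 2MNC-Robust, POFAC, REMAIN and SPM are used instead (Foroughi pour and Dalton, 2018). General exact methods for partition posteriors take exponential time (Kohonen and Corander, 2016), and the same difficulty arises for Bayes rules in dependent multiple testing (Ghosh and Chakrabarti, 2026). For Bayesian regression, Yang, Wainwright and Jordan (2016) obtain a polynomial-time sampler under conditions that concentrate the posterior on one model. In small samples no such concentration is available.

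Our main contribution is a pair of theorems that locate the boundary of tractability for blocks of bounded size. When $n$ is below a constant multiple of $\log p/\log\log p$, and in particular when $n$ is fixed, the OBFS posterior can be computed to any accuracy in polynomial time. The data need only be normalized. Above a larger multiple, no efficient heuristic has a worst-case guarantee appreciably better than selecting features by coin tosses. To our knowledge, neither a polynomial-time approximation nor a hardness result was known for this problem.

The algorithm solves a general counting problem: given positive block weights within a factor $M$ of each other, sum their product over all partitions with prescribed block sizes. Blocks of size two are covered by Jerrum and Sinclair (1989). For larger blocks and fixed $M$, Barvinok and Samorodnitsky (2011) approximate the sum within a polynomial factor. Barvinok (2017) attains arbitrary accuracy for its multipartite analogue in quasi-polynomial time, when $M$ is close enough to one. We attain arbitrary accuracy in polynomial time for all $M$ up to order $\sqrt p$.

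The proof uses three existing ideas:

- auxiliary variables in the manner of Edwards and Sokal (1988);
- the discrete harmonics of Delsarte (1978);
- the Bochner identity of Boudou, Caputo, Dai Pra and Posta (2006).

Kondratiev, Kuna and Ohlerich (2013) and Chen et al. (2025) showed in other models that repulsive interactions with a suitable spectrum yield a spectral gap. The new step is to represent the posterior by partial partitions that leave many features unassigned. The interaction between blocks is then repulsive up to a small error.

## 2 Gaussian Optimal Bayesian Feature Selection

Let $F$ be a set of $p$ features, observed on $n$ points from two classes. A *feature partition* $P$ is a partition of $F$ into blocks, each labeled good or bad. Given $P$, blocks are independent and Gaussian. A bad block has one mean and covariance. A good block has an independent mean and covariance for each class.

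Each mean and covariance has a normal-inverse-Wishart prior. For a block of size $k$, we use location $0$, scale matrix $sI$, mean precision $\nu$ and degrees of freedom $\kappa_k$. Here $s,\nu>0$ and $\kappa_k>k-1$ are fixed rationals. Points $x_1,\dots,x_N\in\mathbb R^k$ that share one mean and covariance have marginal density

$$
\pi^{-kN/2}\Big(\frac{\nu}{\nu+N}\Big)^{k/2}s^{k\kappa_k/2}\,
\frac{\Gamma_k((\kappa_k+N)/2)}{\Gamma_k(\kappa_k/2)}\;|S^*|^{-(\kappa_k+N)/2}, \tag{2.1}
$$

where $\Gamma_k$ is the multivariate gamma function, $\bar x$ is the sample mean, and

$$
S^*=sI+\sum_{i=1}^N x_ix_i^T-\frac{N^2}{\nu+N}\,\bar x\bar x^T. \tag{2.2}
$$

Let $\ell(A,\mathrm{bad})$ be (2.1) for the features in $A$ over the whole sample. Let $\ell(A,\mathrm{good})$ be the product of (2.1) over the two classes. Under a prior $\pi(P)$, the posterior is

$$
\pi^*(P)=\frac{\pi(P)}{\mathcal Z}\prod_{A\in P}\ell(A,\text{label of }A),
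$$

where the normalizing constant $\mathcal Z$ is the *evidence*. This is the posterior studied by Foroughi pour and Dalton (2020).

Let $\pi^*(f)$ be the posterior probability that $f$ lies in a good block. If $G\subseteq F$ is selected, the expected number of correctly labeled features is

$$
\mathrm{NC}(G)=\sum_{f\in G}\pi^*(f)+\sum_{f\notin G}(1-\pi^*(f)).
$$

The *maximum number correct* (MNC) rule maximizes $\mathrm{NC}(G)$. The *constrained* rule (CMNC) does so subject to $|G|=D$.

## 3 Complexity

We begin with the inputs we allow and a known result from complexity theory.

**Definition 1.** A sample is *normalized* if the squared values of each feature sum to at most $n$.

Standardized data are normalized, as are data with values in $[-1,1]$.

**Definition 2.** The *profile* of $P$ records the number of blocks of each size and label. A prior is *$K$-bounded exchangeable* if it is supported on partitions with blocks of size at most $K$ and $\pi(P)$ depends only on the profile. It is a *product prior* if, on these partitions, $\pi(P)\propto\prod_{A\in P}c(|A|,\text{label of }A)$ for positive constants $c$ that do not depend on $p$.

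The uniform prior on these partitions is a product prior. An exchangeable prior is given as a table of profile probabilities, which has at most $(p+1)^{2K}$ entries.

**Theorem 1** (Arora et al., 1998; Feige, 1998; Raz, 1998). *For every $\delta>0$ there is a constant $\Delta$ with the following property. Consider systems of $Q$ constraints, each on two variables, in which every variable takes at most $\Delta$ values and occurs in at most $\Delta$ constraints. It is NP-hard to distinguish satisfiable systems from those in which no assignment satisfies more than $\delta Q$ constraints.*

Our main results are Theorems 2 and 3. In Theorem 2, Condition (i) only fixes the scale of the data, which need not come from the Gaussian model. Condition (ii) permits any prior on the numbers of good and bad blocks of each size. Condition (iii) is the small-sample requirement.

**Theorem 2.** *Suppose the following hold:*

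*(i) The sample is normalized.*

*(ii) The prior is $K$-bounded exchangeable.*

*(iii) $p\ge4K^2M^2$, where $M=\lceil(1+n/s)^{K(n+2\kappa)/2}\rceil$ and $\kappa=\max_{k\le K}\kappa_k$.*

*Then a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, draws a partition whose law is within $\varepsilon$ of $\pi^*$ in total variation. With probability at least $1-\varepsilon$, it also estimates $\mathcal Z$, every $\pi^*(f)$ and every $1-\pi^*(f)$ within a factor $1\pm\varepsilon$, and returns feature sets within $\varepsilon$ of the MNC and CMNC optima.*

*For fixed $K$ and large $p$, Condition (iii) holds whenever $n\le\log p/(K\log\log p)$.*

**Theorem 3.** *Fix $K\ge3$, a $K$-bounded product prior, and $0<\varepsilon<1/2$. There is a constant $C$ with the following property. Let $n=n(p)$ be an efficiently computable, polynomially bounded multiple of $4$ with $n\ge C\log p/\log\log p$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm distinguishes between*

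$$
\frac1p\sum_{f\in F}\pi^*(f)\ge1-\varepsilon
\qquad\text{and}\qquad
\frac1p\sum_{f\in F}\pi^*(f)\le\varepsilon, \tag{3.1}
$$

*even for samples with $n/2$ points per class and all values in $[-1,1]$.*

Theorem 3 limits every heuristic. Selecting features by fair coin tosses gives an expected score of $p/2$, which is at least half the MNC optimum. Suppose an algorithm guaranteed a fraction $1/2+3\varepsilon$ of the optimum. In both cases of (3.1) the optimum is at least $(1-\varepsilon)p$. In the first case $\mathrm{NC}(G)\le|G|+\varepsilon p$, and in the second $\mathrm{NC}(G)\le p-|G|+\varepsilon p$. The algorithm would therefore select more than $p/2$ features in the first case and fewer in the second, and so distinguish them. Thus $1/2$ is the best possible constant approximation ratio.

Theorem 2 follows from a result that does not involve the Gaussian model. Let $k_1,\dots,k_m\le K$ be positive integers with sum $p$. An *assignment* is an ordered partition $\mathbf A=(A_1,\dots,A_m)$ of $F$ with $|A_j|=k_j$. Let $U$ be the uniform distribution on assignments.

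**Theorem 4.** *Let $M$ be a positive integer with $m\ge4KM^2$. For each $j$, let $w_j$ be a function from the $k_j$-subsets of $F$ to $[1,M]$, given by an evaluation oracle. Define*

$$
Z=\sum_{\mathbf A}U(\mathbf A)\prod_jw_j(A_j),
\qquad
\gamma(\mathbf A)=\frac{U(\mathbf A)}{Z}\prod_jw_j(A_j).
$$

*One can sample from $\gamma$ within total variation $\varepsilon$ in time polynomial in $p$ and $\log(1/\varepsilon)$. One can estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$, in time polynomial in $p$ and $1/\varepsilon$.*

When all $k_j$ and all $w_j$ agree, $Z$ is, up to an explicit factor, the weighted number of perfect matchings in a complete uniform hypergraph.

All sums to be approximated consist of products of at most $p+1$ nonnegative factors. Hence $O(\log(p/\varepsilon))$ significant bits per factor suffice, and we ignore rounding.

*Proof of Theorem 4.* Steps 1 and 2 sample partial assignments. Step 3 converts them to samples from $\gamma$, and Step 4 estimates $Z$.

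**Step 1.** Put $v_j=w_j-1$. A *partial assignment* $\sigma$ is a set of pairs $(j,A)$ with $|A|=k_j$, in which the indices are distinct and the sets are disjoint. Let $U(\sigma)$ be the probability that a uniform assignment extends $\sigma$, and put

$$
W(\sigma)=U(\sigma)\prod_{(j,A)\in\sigma}v_j(A).
$$

Expanding $\prod_j(1+v_j)$ gives $Z=\sum_\sigma W(\sigma)$. Set $r=4KM$ and define

$$
\Omega=\{\sigma:W(\sigma)>0,\ |\sigma|\le m-r\},\qquad Z_\Omega=\sum_{\sigma\in\Omega}W(\sigma).
$$

Let $\mu=W/Z_\Omega$ on $\Omega$, and $\mu=0$ elsewhere. The family $\Omega$ is closed under taking subsets, and $\mu(\varnothing)\ge1/Z\ge M^{-m}$.

**Step 2.** Consider the following Markov chain on $\Omega$. Choose $j\in\{1,\dots,m\}$ uniformly.

- If $j$ occurs in $\sigma$, delete its pair with probability $1/(2M)$.
- If $j$ does not occur and $|\sigma|<m-r$, choose a uniform $k_j$-subset $A$ of the features not covered by $\sigma$. Add $(j,A)$ with probability $v_j(A)/(2M)$.

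If $u$ features are uncovered and the addition is allowed, then $\mu(\sigma+(j,A))/\mu(\sigma)=v_j(A)/\binom u{k_j}$. The chain is therefore reversible with respect to $\mu$. It is irreducible and stays in place with probability at least $1/2$.

By Lemma 2, its spectral gap is at least $1/(4mM)$. After $t$ steps from $\varnothing$, its total variation distance from $\mu$ is thus at most $M^{m/2}e^{-t/(4mM)}$. Hence $\lceil4mM(m\log M+\log(1/\varepsilon))\rceil$ steps suffice for accuracy $\varepsilon$.

**Step 3.** Given an assignment $\mathbf A$, delete each pair $(j,A_j)$ independently with probability $1/w_j(A_j)$. Let $\rho(\mathbf A)$ be the probability that at least $r$ pairs are deleted. Dynamic programming computes it in $O(m^2)$ operations.

The number of deletions dominates a binomial variable with mean $m/M\ge r$. A binomial median is at least the integer part of the mean (Kaas and Buhrman, 1980), so $\rho\ge1/2$.

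Draw $\sigma$ from $\mu$ and extend it uniformly to an assignment. The result equals $\mathbf A$ with probability

$$
\frac{U(\mathbf A)}{Z_\Omega}\sum_{\substack{S\subseteq\{1,\dots,m\}\\|S|\le m-r}}\prod_{j\in S}v_j(A_j)
=\frac{Z}{Z_\Omega}\,\gamma(\mathbf A)\rho(\mathbf A). \tag{3.2}
$$

Accept it with probability $1/(2\rho(\mathbf A))\in[1/2,1]$. An accepted assignment has law $\gamma$. Running $O(\log(1/\varepsilon))$ trials with the approximate sampler of Step 2 proves the sampling claim.

**Step 4.** Under (3.2), the variable $1/\rho\in[1,2]$ has mean $Z/Z_\Omega$. It remains to estimate $Z_\Omega$.

For $0<\lambda\le1$, let $Z_\Omega(\lambda)=\sum_{\sigma\in\Omega}\lambda^{|\sigma|}W(\sigma)$, and let $\mu_\lambda$ be the corresponding distribution. This amounts to replacing $v_j$ by $\lambda v_j$, so Step 2 applies to $\mu_\lambda$.

Put $\lambda_i=(1-1/m)^i$. Then $Z_\Omega(\lambda_{i+1})/Z_\Omega(\lambda_i)$ is the mean of $(1-1/m)^{|\sigma|}\in[1/4,1]$ under $\mu_{\lambda_i}$. After $O(m\log(mM/\varepsilon))$ stages, $\lambda_i\le\varepsilon/(4mM)$, and then

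$$
1\le Z_\Omega(\lambda_i)\le(1+\lambda_iM)^m\le e^{\varepsilon/4}.
$$

Up to this factor, $Z$ is a product of polynomially many means and reciprocals of means of variables in $[1/4,2]$. By Hoeffding's inequality, polynomially many draws estimate all of them to the required accuracy. ∎

*Proof of Theorem 2.* From (2.2), $sI\preceq S^*\preceq sI+\sum_ix_ix_i^T$. Condition (i) and Hadamard's inequality give

$$
s^k\le|S^*|\le(s+n)^k. \tag{3.3}
$$

Hence, for each size and label, $\ell$ lies between an explicit positive number and $M$ times that number.

Fix a profile $\tau$, and list the sizes and labels of its $m$ blocks. By Condition (ii), the prior conditional on $\tau$ is the law of a uniform assignment with its order forgotten. By Condition (iii), $m\ge p/K\ge4KM^2$. After the likelihoods are rescaled, Theorem 4 samples the posterior conditional on $\tau$ and estimates the conditional evidence $\mathcal Z_\tau$.

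Let $q_\tau(f)$ be the posterior probability, given $\tau$, that $f$ is good. It is zero if $\tau$ has no good block. Otherwise $\sum_{f'}q_\tau(f')\ge1$. Transposing two features changes at most two blocks, so $q_\tau(f)\ge M^{-2}q_\tau(f')$ for all $f,f'$. Thus $q_\tau(f)\ge1/(pM^2)$, and polynomially many draws estimate it to small relative error. The same argument applies to $1-q_\tau(f)$. Finally,

$$
\mathcal Z=\sum_\tau\pi(\tau)\mathcal Z_\tau,
\qquad
\pi^*(f)=\frac1{\mathcal Z}\sum_\tau\pi(\tau)\mathcal Z_\tau\,q_\tau(f).
$$

All terms are nonnegative, so relative accuracy is preserved.

To sample $P$, choose $\tau$ according to the estimated terms of $\mathcal Z$, and then sample conditionally on $\tau$. Estimating every $\pi^*(f)$ within $\varepsilon/(2p)$ estimates every $\mathrm{NC}(G)$ within $\varepsilon/2$, which gives the claims for MNC and CMNC.

For fixed $K$, we have $\log(4K^2M^2)=Kn\log n+O(n)$. At $n=\log p/(K\log\log p)$, this equals

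$$
\log p-\frac{\log p}{\log\log p}\big(\log\log\log p-O(1)\big).
$$

Since $M$ increases with $n$, the last claim follows. ∎

*Proof of Theorem 3.* Put $\delta=\varepsilon/5$ and take a system of $Q$ constraints as in Theorem 1. By taking disjoint copies, we may assume that $Q$ is large. Steps 1 and 2 encode the system in a graph and a feature set, Step 3 constructs the sample, and Step 4 evaluates the posterior. Implied constants do not depend on the system or on $n$.

**Step 1.** First form a graph $\Gamma_0$. Each constraint receives one *default* vertex, and two *witness* vertices for each assignment of its two variables that satisfies it. Join two witnesses if they give some variable different values. Join each default to all witnesses of its constraint. This graph has bounded degree.

Next, fix a tree of maximum degree at most three with more leaves than the maximum degree of $\Gamma_0$, and subdivide each of its edges once. The result has $\beta$ *principal* nodes and $\beta-1$ *subdivision* nodes. Replace each vertex of $\Gamma_0$ by a copy of this tree. Replace each edge of $\Gamma_0$ by an edge between previously unused leaves of the corresponding trees.

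Finally, let $q=\max(K,2\Delta^2)$, and let $T>2q$ be an even constant chosen below. Give each constraint a *wheel* with vertices $g_a,b_a$ for $a\in\mathbb Z/T\mathbb Z$, built as follows.

1. Join $g_a$ to $b_a,\dots,b_{a+K-1}$.
2. Delete the edges $g_ab_{a+2}$ for $1\le a\le q$.
3. Join $g_1$ to an unused leaf of the constraint's default tree.
4. Join an unused leaf of each of its witness trees to a different vertex among $b_3,\dots,b_{q+2}$.

Call the resulting graph $\Gamma$. Its maximum degree is at most $K$. Let $\alpha$ be the size of its largest independent set.

**Step 2.** The features are the edges of $\Gamma$, together with $K-\deg v$ *private* features for each vertex $v$. Let $A_v$ be the set of $K$ features at $v$. For distinct $v$ and $v'$, the sets $A_v$ and $A_{v'}$ are disjoint exactly when $v$ and $v'$ are nonadjacent.

We have $p\le Q(KT+O(1))$, where the constant does not depend on $T$. Choose $T$ so that $KTQ\ge(1-\delta)p$, and put

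$$
\eta=\frac{\delta}{24K^2T},\qquad C=\frac{32K}{\eta},\qquad\Lambda=\frac n2\log n.
$$

For large $p$,

$$
\delta Q\ge12K\eta p,\qquad n\log n\ge\frac{16K}{\eta}\log p. \tag{3.4}
$$

**Step 3.** In every wheel, give the features in $A_{b_a}$ the sign $(-1)^a$. Give all other features the sign $+1$, and let $J$ be the diagonal matrix of signs. Each $A_{b_a}$ has constant sign. Each $A_{g_a}$ has both signs, since $g_a$ is adjacent to $b_a$ and $b_{a+1}$.

Let $h=n/4$, and take $x_1,\dots,x_h\in[-1,1]^F$ from Lemma 5. Class $0$ consists of the points $\pm x_i$, and class $1$ consists of the points $\pm Jx_i$. We assume the conclusion of Lemma 5, which holds with probability $1-o(1)$.

**Step 4.** For each label, define

$$
\omega(A,\text{label})=(2\pi e)^{n|A|/2}\,c(|A|,\text{label})\,\ell(A,\text{label}),
$$

and let $\omega(A)$ be the sum over the two labels. The posterior of an unlabeled partition is proportional to $\prod_A\omega(A)$. Given the unlabeled partition, the labels are independent, with probabilities $\omega(A,\text{label})/\omega(A)$.

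For a partition $P$, the set $I(P)=\{v:A_v\text{ is a block of }P\}$ is independent in $\Gamma$. By Lemma 6,

$$
\Big|\log\prod_{A\in P}\omega(A)-\Lambda|I(P)|\Big|\le3K\eta\Lambda p.
$$

Some partition has $|I(P)|=\alpha$, since the remaining features can be singletons. There are at most $p^p$ unlabeled partitions. By (3.4), the posterior probability that $|I(P)|<\alpha-\delta Q$ is therefore at most

$$
p^p\exp\{-\Lambda(\delta Q-6K\eta p)\}\le p^p\exp(-6K\eta\Lambda p)\le p^{-p}.
$$

Suppose the system is satisfiable. Outside this event, Lemma 3 shows that blocks of the form $A_{g_a}$ cover at least $(1-3\delta)KTQ\ge(1-4\delta)p$ features. By Lemma 6, each such block is good with conditional probability $1-o(1)$. This gives the first case of (3.1).

If no assignment satisfies more than $\delta Q$ constraints, the same argument with the blocks $A_{b_a}$ gives the second case. An algorithm distinguishing the cases would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$. ∎

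**Lemma 1.** *Let $(A_j)$ be a uniform ordered partition of a set of $u\ge4K$ elements into blocks of prescribed sizes $k_j\le K$. For any real functions $h_j=h_j(A_j)$,*

$$
\sum_{i\ne j}\mathrm E[h_ih_j]\le\Big(\sum_j\mathrm Eh_j\Big)^2+\frac{2K}{u}\sum_j\mathrm Eh_j^2.
$$

*Proof.* Call a function $\phi$ on $d$-subsets *harmonic of degree $d$* if $\sum_{S\supseteq R}\phi(S)=0$ for every $(d-1)$-set $R$. Summing this identity shows that it holds for every $R$ with $|R|<d$. Constants are harmonic of degree zero. Write $\tilde\phi(A)=\sum_{S\subseteq A,\,|S|=d}\phi(S)$.

Every function on $k$-subsets has the form $\sum_{d\le k}\tilde\phi_d$, with $\phi_d$ harmonic of degree $d$. Indeed, the orthogonal complement of the harmonic functions of degree $k$ consists of the functions $A\mapsto\sum_{f\in A}g(A\setminus\{f\})$. This operation sends each $\tilde\phi_d$ to a multiple of $\tilde\phi_d$, so the claim follows by induction on $k$.

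Let $\phi$ and $\psi$ be harmonic of degrees $d$ and $d'$. For fixed $i$ and $j$, the probability that $S\subseteq A_i$ and $S'\subseteq A_j$ is a function $\theta(|S\cap S'|)$. Binomial inversion gives

$$
\theta(|S\cap S'|)=\sum_{R\subseteq S\cap S'}c_{|R|},
\qquad
c_l=\sum_{t=0}^l(-1)^{l-t}\binom lt\theta(t).
$$

Therefore,

$$
\mathrm E[\tilde\phi(A_i)\tilde\psi(A_j)]
=\sum_Rc_{|R|}\Big(\sum_{S\supseteq R}\phi(S)\Big)\Big(\sum_{S'\supseteq R}\psi(S')\Big).
$$

This is zero if $d\ne d'$, and equals $c_d\langle\phi,\psi\rangle$ if $d=d'$, where $\langle\phi,\psi\rangle=\sum_S\phi(S)\psi(S)$.

We now compute $c_d$, writing $(k)_d$ for the falling factorial. If $i\ne j$, only $\theta(0)$ can be nonzero, so

$$
c_d=(-1)^d\frac{(k_i)_d(k_j)_d}{(u)_{2d}}.
$$

If $i=j$, inclusion–exclusion identifies $c_d$ as the probability that $d$ given elements lie in $A_j$ and $d$ others do not. Thus

$$
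c_d=\frac{(k_j)_d(u-k_j)_d}{(u)_{2d}}.
$$

Write $h_j=\sum_{d\le k_j}\tilde\phi_{j,d}$. For $d\le k_j$, put

$$
y_{j,d}=\frac{(k_j)_d}{\sqrt{(u)_{2d}}}\,\phi_{j,d},
\qquad
a_{j,d}=\frac{(k_j)_d}{(u-k_j)_d}\le\Big(\frac{k_j}{u-K}\Big)^d.
$$

With the inner sums restricted to $k_j\ge d$, we obtain

$$
\sum_j\mathrm Eh_j^2=\sum_d\sum_j\frac{\|y_{j,d}\|^2}{a_{j,d}},
\qquad
\sum_{i\ne j}\mathrm E[h_ih_j]=\sum_d(-1)^d\Big(\Big\|\sum_jy_{j,d}\Big\|^2-\sum_j\|y_{j,d}\|^2\Big).
$$

In the second identity, the term $d=0$ is at most $(\sum_j\mathrm Eh_j)^2$.

For odd $d$, the term is at most $\sum_j\|y_{j,d}\|^2$, and $a_{j,d}\le K/(u-K)\le2K/u$.

For even $d\ge2$, the Cauchy–Schwarz inequality bounds the term by $(\sum_ja_{j,d})\sum_j\|y_{j,d}\|^2/a_{j,d}$, and

$$
\sum_ja_{j,d}\le\frac{\sum_jk_j^2}{(u-K)^2}\le\frac{Ku}{(u-K)^2}\le\frac{2K}{u}.
$$

Summing over $d$ proves the lemma. ∎

**Lemma 2.** *The Markov chain in the proof of Theorem 4 has spectral gap at least $1/(4mM)$.*

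*Proof.* Let $x,y$ denote pairs $(j,A)$. For $H:\Omega\to\mathbb R$ and $x\notin\sigma$, put $d_x(\sigma)=H(\sigma+x)-H(\sigma)$ if $\sigma+x\in\Omega$, and $d_x(\sigma)=0$ otherwise. The transition operator is $I+\mathcal L/(2mM)$, where $\mathcal LH=H^+-H^-$ and

$$
H^+(\sigma)=\sum_{x\notin\sigma}\frac{\mu(\sigma+x)}{\mu(\sigma)}\,d_x(\sigma),
\qquad
H^-(\sigma)=\sum_{x\in\sigma}d_x(\sigma-x).
$$

The Dirichlet form is

$$
\mathcal E(H)=-\mathrm E_\mu[H\mathcal LH]=\sum_\sigma\sum_{x\notin\sigma}\mu(\sigma+x)\,d_x(\sigma)^2.
$$

Let $\sum'$ run over $\sigma\in\Omega$ and ordered pairs of distinct $x,y\notin\sigma$. Reindexing gives

$$
\begin{aligned}
\mathrm E_\mu[(H^-)^2]&=\mathcal E(H)+{\sum}'\mu(\sigma+x+y)\,d_x(\sigma+y)\,d_y(\sigma+x),\\
2\,\mathrm E_\mu[H^+H^-]&={\sum}'\mu(\sigma+x+y)\big[d_x(\sigma)d_y(\sigma+x)+d_y(\sigma)d_x(\sigma+y)\big].
\end{aligned}
$$

When $\sigma+x+y\in\Omega$, the differences $d_x(\sigma+y)-d_x(\sigma)$ and $d_y(\sigma+x)-d_y(\sigma)$ have a common value $\zeta$. Abbreviating $d_x=d_x(\sigma)$,

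$$
(d_x+\zeta)(d_y+\zeta)-d_x(d_y+\zeta)-d_y(d_x+\zeta)=\zeta^2-d_xd_y.
$$

Consequently,

$$
\mathrm E_\mu[(\mathcal LH)^2]\ge\mathcal E(H)+\sum_\sigma\mu(\sigma)\Big[H^+(\sigma)^2-\sum_{x\ne y}\frac{\mu(\sigma+x+y)}{\mu(\sigma)}\,d_xd_y\Big]. \tag{3.5}
$$

If $|\sigma|\ge m-r-1$, the inner sum vanishes and the bracket is nonnegative.

Otherwise, complete $\sigma$ by a uniform partition of its $u\ge r=4KM$ uncovered features. For each index $j$ missing from $\sigma$, put $h_j(A)=v_j(A)d_{(j,A)}(\sigma)$. The bracket then equals $(\sum_j\mathrm Eh_j)^2-\sum_{i\ne j}\mathrm E[h_ih_j]$. By Lemma 1 and $v_j^2\le Mv_j$, it is at least

$$
-\frac{2KM}{u}\sum_j\mathrm E\big[v_j(A_j)\,d_{(j,A_j)}^2\big]
\ge-\frac12\sum_{x\notin\sigma}\frac{\mu(\sigma+x)}{\mu(\sigma)}\,d_x^2.
$$

Thus (3.5) gives $\mathrm E_\mu[(\mathcal LH)^2]\ge\mathcal E(H)/2$. Taking $H$ to be an eigenfunction shows that every nonzero eigenvalue of $-\mathcal L$ is at least $1/2$. ∎

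**Lemma 3.** *Let $I$ be an independent set of $\Gamma$ with $|I|\ge\alpha-\delta Q$. If the system is satisfiable, then $I$ contains all the $g_a$ in at least $(1-3\delta)Q$ wheels. If no assignment satisfies more than $\delta Q$ constraints, then $I$ contains all the $b_a$ in at least $(1-3\delta)Q$ wheels.*

*Proof.* Call a tree *on* if $I$ contains all its principal nodes. Any $j\ge1$ subdivision nodes have at least $j+1$ neighbors, so a tree that is not on contributes at most $\beta-1$ vertices to $I$. The trees that are on form an independent set in $\Gamma_0$.

Each wheel contains the Hamiltonian cycle formed by the edges $g_ab_a$ and $g_ab_{a+1}$. It therefore contributes at most $T$ vertices, with equality only if $I$ contains all its $g_a$ or all its $b_a$.

For constraint $i$, let $s_i$ be the number of its trees that are on, plus the number of vertices of $I$ in its wheel. With $\alpha_0=(\beta-1)|V(\Gamma_0)|$, we have $|I|\le\alpha_0+\sum_is_i$. Moreover:

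- Always $s_i\le T+2$. Equality requires two witnesses to be on, and so forces all the $g_a$ into $I$.
- If no witness is on, then $s_i\le T+1$. Equality requires the default to be on, and so forces all the $b_a$ into $I$.

Suppose the system is satisfiable. Turn on the witnesses of a satisfying assignment, take the subdivision nodes in all other trees, and take every $g_a$. This shows $\alpha\ge\alpha_0+Q(T+2)$. Hence $s_i=T+2$ for all but at most $\delta Q$ constraints.

In the other case, turning on every default and taking every $b_a$ shows $\alpha\ge\alpha_0+Q(T+1)$. Hence $\sum_i(s_i-T-1)\ge-\delta Q$. The witnesses that are on are mutually consistent, so at most $\delta Q$ constraints have one. Each of these contributes at most $1$ to the sum. Therefore, at most $2\delta Q$ of the remaining constraints have $s_i\le T$. ∎

**Lemma 4.** *For $S\subseteq V(\Gamma)$, let $\partial(S)$ be the number of features that lie in exactly one $A_v$ with $v\in S$. If $|S|\ge2$, then $\partial(S)>K$.*

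*Proof.* We have $\partial(S)=K|S|-2e(S)$, where $e(S)$ counts the edges inside $S$. Note that $2K-2>K$.

First suppose $S$ lies in one wheel. If it omits at most one vertex of the wheel, it contains both ends of at least $q-1$ deleted edges, so $\partial(S)\ge2q-2>K$. Otherwise, it suffices to show that $S$ cuts more than $K$ edges of the $K$-regular wheel before the deletions.

The vertices $g_a$ and $g_{a+1}$ have $K-1$ common neighbors. If $S$ separates two disjoint pairs of this form, it therefore cuts at least $2K-2$ edges. The same holds for the $b_a$. We may thus assume that all but at most one of the $g_a$ lie on one side of the cut, and likewise for the $b_a$. If these sides differ, at least $KT-2K>K$ edges are cut. If they agree, the other side has exactly two vertices, and at least $2K-2$ edges are cut.

Next suppose $S$ meets some wheel in a set $S'$ with $|S'|\ge2$. A feature counted by $\partial(S')$ but not by $\partial(S)$ is an edge to a tree leaf in $S$. These leaves are distinct and have degree two, so each has a private feature counted by $\partial(S)$. Hence $\partial(S)\ge\partial(S')>K$.

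Finally, suppose $S$ meets every wheel in at most one vertex. If $S$ induces a forest, then $\partial(S)\ge(K-2)|S|+2\ge2K-2$. Otherwise it contains a cycle. The cycle avoids the wheels, because a wheel vertex has at most one neighbor outside its wheel. Since $\Gamma_0$ is simple, the cycle uses at least three edges between trees, and hence at least six leaves. Thus $\partial(S)\ge6(K-2)>K$. ∎

**Lemma 5.** *Under (3.4), one can generate $x_1,\dots,x_h\in[-1,1]^F$ in randomized polynomial time so that the following holds with probability $1-o(1)$. For every $A$ with $1\le|A|\le K$, let $x_i^A$ be the restriction of $x_i$ to $A$, and let $V_A=h^{-1}\sum_ix_i^A(x_i^A)^T$. Then:*

*(a) If $A$ is not one of the sets $A_v$, then $V_A\succeq n^{-2\eta}I$.*

*(b) If $A=A_v$, then $V_A\mathbf 1=0$ and $V_A\succeq n^{-2\eta}(I-\mathbf 1\mathbf 1^T/K)$.*

*Proof.* Define the *level* of a vertex as its distance to the nearest vertex with a private feature. Every tree and every wheel contains such a vertex, so levels are bounded. Choose a *pivot* in each $A_v$: a private feature at level zero, and otherwise an edge to a lower level. The pivots are distinct.

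Assign distinct standard basis vectors $z_f$ to the nonpivot features. In decreasing order of level, define the vector of each pivot by $\sum_{f\in A_v}z_f=0$. The resulting vectors have integer entries, and $\|z_f\|_1\le R$ for a constant $R$.

The linear relations among the $z_f$ form a space of dimension $|V(\Gamma)|$, which contains the indicators of the $A_v$. A combination of these indicators whose coefficients are nonzero exactly on $S$ has at least $\partial(S)$ nonzero entries. By Lemma 4, the indicators are therefore a basis of this space. Furthermore, every relation supported on at most $K$ features is a multiple of one indicator.

Let $\xi_1,\dots,\xi_h$ have independent coordinates, uniform on $2^{\lceil\log_2n\rceil}$ equally spaced points spanning $[0,1]$. Set $x_i(f)=\langle z_f,\xi_i\rangle/R$. Then $V_{A_v}\mathbf 1=0$.

Fix $A$ and a unit vector $a\in\mathbb R^A$, with $a\perp\mathbf 1$ in case (b). Only finitely many Gram matrices $(\langle z_f,z_{f'}\rangle)_{f,f'\in A}$ are possible, so $\|\sum_fa_fz_f\|$ is bounded below by a positive constant. This vector has at most $KR$ nonzero coordinates, so one of them is bounded away from zero. Put $t=n^{-\eta}$. Conditioning on the other coordinates of $\xi_i$ gives

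$$
\mathrm P\big(|\langle a,x_i^A\rangle|\le3t\big)=O(t+1/n)=O(t).
$$

Take a $(t/\sqrt K)$-net of these unit vectors, of size $n^{O(1)}$. If $a^TV_Aa<t^2$ for some $a$, then some net point $a'$ has $a'^TV_Aa'<4t^2$. In that case, $|\langle a',x_i^A\rangle|\le3t$ for at least half of the indices $i$. By a union bound and (3.4), the failure probability is at most

$$
p^K\,n^{O(1)}\,2^h\,(O(t))^{h/2}\le\exp\Big(-\frac{\eta}{16}\,n\log n+O(n)\Big)=o(1).\qquad∎
$$

**Lemma 6.** *Suppose the conclusion of Lemma 5 holds and $p$ is large. For $1\le|A|\le K$, the quantity $\Lambda^{-1}\log\omega(A)$ is within $3K\eta$ of $1$ if $A$ is one of the $A_v$, and within $3K\eta$ of $0$ otherwise. Moreover, uniformly over wheel vertices,*

$$
\frac{\omega(A_{g_a},\mathrm{bad})}{\omega(A_{g_a},\mathrm{good})}\to0,
\qquad
\frac{\omega(A_{b_a},\mathrm{good})}{\omega(A_{b_a},\mathrm{bad})}\to0.
$$

*Proof.* Here $n^{O(1)}$ denotes a factor whose logarithm is $O(\log n)$ in absolute value. For $N\in\{n/2,n\}$, Stirling's formula and (3.3) show that (2.1) equals $n^{O(1)}(2\pi e)^{-kN/2}|S^*/N|^{-N/2}$. Both class means are zero. Writing $J$ also for its restriction to $A$, we obtain

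$$
\omega(A,\mathrm{good})=n^{O(1)}\Big|V_A+\frac{2s}{n}I\Big|^{-n/2},
\qquad
\omega(A,\mathrm{bad})=n^{O(1)}\Big|\frac{V_A+JV_AJ}{2}+\frac snI\Big|^{-n/2}. \tag{3.6}
$$

All eigenvalues of $V_A$ are at most $K$. In case (a) of Lemma 5, both determinants lie between $n^{-2K\eta}$ and $O(1)$. In case (b), the first lies between $2s\,n^{-1-2K\eta}$ and $O(1/n)$, and the second is at least $2^{-K}$ times the first. This proves the first claim.

If $A=A_{g_a}$, then $A$ has both signs, so $|\mathbf 1^TJ\mathbf 1|\le K-2$. The sum of the orthogonal projections onto $\mathbf 1$ and $J\mathbf 1$ therefore has norm at most $2-2/K$. By Lemma 5,

$$
V_A+JV_AJ\succeq\frac2K\,n^{-2\eta}I.
$$

Hence the ratio of the bad weight to the good weight is at most $\exp\{-\Lambda(1-2K\eta-o(1))\}$, which tends to zero.

If $A=A_{b_a}$, then $JV_AJ=V_A$. Since $V_A$ is singular, the second determinant in (3.6) is at most half the first. The ratio of the good weight to the bad weight is therefore at most $n^{O(1)}2^{-n/2}$. ∎

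## 4 Conclusion

For blocks of bounded size $K\ge3$, the worst-case complexity of Gaussian OBFS changes at a sample size of order $\log p/\log\log p$. Below this order, a Markov chain computes the posterior to any accuracy, whether or not the posterior concentrates. Above it, any efficient method with a guarantee substantially better than guessing must make assumptions about the data.

Theorem 4 uses only a bound on ratios of block likelihoods. It therefore applies to non-Gaussian block models with such a bound, and to other Bayesian partition problems with small clusters.

Several questions remain. The constants in Theorems 2 and 3 do not match, and Condition (iii) is too demanding to certify the algorithm on typical expression datasets. Theorem 2 does not cover priors that allow blocks of arbitrary size. Finally, Theorem 3 concerns worst-case samples, and leaves open the complexity of OBFS on data drawn from its own prior.

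## References

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 501–555.

Barvinok, A. (2017). Approximating permanents and hafnians. *Discrete Analysis* 2017:2.

Barvinok, A. and Samorodnitsky, A. (2011). Computing the partition function for perfect matchings in a hypergraph. *Combinatorics, Probability and Computing* 20, 815–835.

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis* 232, 222–258.

Chen, X., Chen, Z., Chen, Z., Yin, Y. and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv preprint.

Delsarte, P. (1978). Hahn polynomials, discrete harmonics, and $t$-designs. *SIAM Journal on Applied Mathematics* 34, 157–166.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D* 38, 2009–2012.

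Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 634–652.

Foroughi pour, A. and Dalton, L. A. (2018). Heuristic algorithms for feature selection under Bayesian models with block-diagonal covariance structure. *BMC Bioinformatics* 19 (Suppl. 3), 70.

Foroughi pour, A. and Dalton, L. A. (2019). Theory of optimal Bayesian feature filtering. arXiv:1909.03637.

Foroughi pour, A. and Dalton, L. A. (2020). On the consistency of optimal Bayesian feature selection in the presence of correlations. arXiv:2002.00120.

Ghosh, P. and Chakrabarti, A. (2026). Bayesian model pursuit and near-oracle sparse signal discovery under dependence. arXiv:2606.22490.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM Journal on Computing* 18, 1149–1178.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

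Kohonen, J. and Corander, J. (2016). Computing exact clustering posteriors with subset convolution. *Communications in Statistics – Theory and Methods* 45.

Kondratiev, Y., Kuna, T. and Ohlerich, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electronic Journal of Probability* 18.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27, 763–803.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44, 2497–2532.
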